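\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent\rule{\textwidth}{1pt}

\bigskip
\noindent{\large\bf A Cantor Set of Strong Local Minima for Almost Every Initial State:\\[1mm]
The Infinite-Horizon Maximum Principle Can Be Robustly Incomplete\\[1mm]
under a Dominating Discount}

\vspace{10mm}
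\noindent{\bf Preface}\\[2mm]
Transversality conditions at infinity are meant to complete the maximum principle, so that only isolated candidates remain. This paper shows that the aim cannot be reached on an open set of smooth discounted problems, although the discount dominates and the standard transversality conditions all hold.

We start from a problem whose optimal control is zero and whose uncontrolled flow has a transitive hyperbolic attractor with one unstable direction. The controls are small and act on this direction. The discount rate satisfies $\lambda^+<\varrho<2\lambda^-$, where $\lambda^\pm$ are the extreme rates of expansion. Consider a $C^3$-small perturbation of the data from an open and dense set. Then, for almost every initial state near the attractor, the solutions of the maximum principle with transversality form a Cantor set of positive Hausdorff dimension. Every one of them is a strict strong local minimum, and at most one is globally optimal. The number of solutions that can be told apart by time $T$ grows exponentially, and we estimate the rate. For every discount rate there are examples with three states and polynomial data.\\[3mm]

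\tableofcontents

\section{Strong local minima and the completeness of the maximum principle}

In the theory of economic growth the maximum principle is used to draw up a list of candidates. If the model is not concave, the candidates are then compared (Arrow \& Kurz \cite{AK}, Skiba \cite{Skiba}). Over a finite horizon this procedure rests on a count: there are $2n$ differential equations and $2n$ boundary conditions. When the Hamiltonian is smooth, Sard's theorem makes the solutions isolated for almost every initial state. Over the infinite horizon, $n$ of the boundary conditions are missing (Halkin \cite{Halkin}).

Much of the theory is devoted to replacing them. Michel \cite{Michel} showed that the Hamiltonian vanishes at infinity. Aseev \& Kryazhimskii \cite{AseKry} and Aseev \& Veliov \cite{AseVel} obtained the normal form and a Cauchy formula for the adjoint when the discount dominates the growth of perturbations. Tauchnitz \cite{T1,T2} derived transversality conditions of classical form for strong local minima whose trajectories converge, under integrability conditions on the dynamics. Khlopin \cite{Khlopin} gave a condition that needs no asymptotic assumptions. In the best case these results determine the adjoint of a \emph{given} process. Whether the completed system also isolates the process is a different question, and it is the subject of this paper.

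The answer is negative even under a dominating discount. We describe the whole solution set for an open class of problems, and for almost every initial state it contains no isolated point. Each solution is a strict strong local minimum in the uniform norm, which is the notion of optimality in \cite{T1}. Consequently no further necessary condition for such minima, at infinity or of higher order, can remove a single solution.

Chaotic optimal paths are well known (Boldrin \& Montrucchio \cite{BM}). So are large families of metastable trajectories in strongly nonconvex variational problems (Aubry \& Abramovici \cite{Aubry}). In our setting the nonconvexity is arbitrarily weak. Moreover, the solutions asymptotic to any one orbit start from a null set of states, so the multiplicity does not come from a collection of saddle paths.

The geometry behind the result has several predecessors. The alternative between smooth and fractal invariant graphs goes back to Kaplan, Mallet-Paret \& Yorke \cite{KMY}; see also \cite{HNW}, and Tanzi \& Young \cite{TY} for generic perturbations with feedback. Robust intersections beyond the usual dimension count occur in the blenders of Bonatti \& D\'{\i}az \cite{BD}. Our branching argument is akin to Sidorov's theorem \cite{Sidorov} that almost every number has a continuum of $\beta$-expansions. Invariant sets of discounted Hamiltonian flows are studied topologically in \cite{AHV}. We know of no earlier determination of the solution set of the maximum principle for almost every initial state in such a regime.

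Finally, it is argued in \cite{T1} that the infinite horizon is a singularity which a substitution of time does not remove. In Section \ref{SecHorizon} our result gives this view a precise form.

\section{The statement of the problem}

We consider the problem
\begin{align}
&J\big(x(\cdot),u(\cdot)\big)=\int_0^\infty e^{-\varrho t}f\big(x(t),u(t)\big)\,dt\to\inf, \label{P1}\\
&\dot x(t)=\varphi\big(x(t),u(t)\big),\qquad x(0)=x_0\in D, \label{P2}\\
&u(t)\in U=\{u\in\R^m\mid |u|\le r\}. \label{P3}
\end{align}
The data $P=(\varphi,f)$ belong to the Banach space $\mathscr D$ of $C^3$ maps on $Z\times\{|u|\le1\}$, where $Z\subset\R^n$ is a closed ball. The open set $D\subset Z$ and the number $r\le1$ will be chosen so that every measurable control with values in $U$ keeps the state in $D$. All these processes are admissible. A process $(x_*,u_*)$ is a \emph{strong local minimum} if it minimizes $J$ among the admissible processes with the same initial state and $\|x-x_*\|_\infty\le\gamma$, for some $\gamma>0$.

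The Pontryagin function is $H(t,x,u,p)=\langle p,\varphi(x,u)\rangle-e^{-\varrho t}f(x,u)$.

\begin{definition}
An admissible process $(x_*,u_*)$ is a \emph{candidate} if there is a locally absolutely continuous $p(\cdot)$ such that
\begin{align}
&\dot p(t)=-H_x\big(t,x_*(t),u_*(t),p(t)\big)\quad\text{a.e.}, \label{MP1}\\
&H\big(t,x_*(t),u_*(t),p(t)\big)=\max_{u\in U}H\big(t,x_*(t),u,p(t)\big)\quad\text{a.e.}, \label{MP2}\\
&\sup_{t\ge0}e^{\varrho t}|p(t)|<\infty. \label{MP3}
\end{align}
We write $Q(x_0)$ for the set of values $p(0)$ of the candidates that start at $x_0$.
\end{definition}

Condition (\ref{MP3}) implies $p(t)\to0$, $\langle p(t),x(t)\rangle\to0$ for every admissible trajectory, and Michel's condition $H\to0$.

The data are taken near a reference pair $P^0=(\varphi^0,f^0)\in\mathscr D$. Put $a(x)=\varphi^0(x,0)$ and $B(x)=\varphi^0_u(x,0)$, and let $\phi_t$ be the flow of $a$. We assume the following.
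\begin{enumerate}
\item[(A$_1$)] For all $x\in Z$ we have $f^0(x,0)=0$ and $f^0_u(x,0)=0$, and $R(x)=f^0_{uu}(x,0)$ is positive definite.
\item[(A$_2$)] The flow has a compact, asymptotically stable, hyperbolic invariant set $\Lambda\subset\operatorname{int}Z$ with a dense forward orbit and without equilibria. In its splitting $\R^n=E^s\oplus\R a\oplus E^u$ we have $\dim E^u=1$.
\item[(A$_3$)] Every forward orbit in $\Lambda$ contains a point at which the range of $B$ is not contained in $E^{cs}=E^s\oplus\R a$.
\item[(A$_4$)] We have $\lambda^+<\varrho<2\lambda^-$, where
\[
\lambda^-=\lim_{t\to\infty}\frac1t\log\min_\Lambda\|D\phi_t|_{E^u}\|,\qquad
\lambda^+=\lim_{t\to\infty}\frac1t\log\max_\Lambda\|D\phi_t|_{E^u}\|.
\]
\end{enumerate}
The first inequality in (A$_4$) is the condition of dominating discount.

\section{The solutions of the maximum principle}

\subsection{The set of candidates}

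Given $\gamma>0$, call two processes \emph{$T$-separated} if their states differ by more than $\gamma$ at some time in $[0,T]$. Let $N_T(x_0)$ be the largest number of pairwise $T$-separated candidates that start at $x_0$.

\begin{theorem}\label{Main}
Assume {\rm(A$_1$)--(A$_4$)} and let $\varepsilon>0$. Then there are an open neighbourhood $D$ of $\Lambda$, numbers $r,\gamma,c_0>0$, an open neighbourhood $\mathscr U\subset\mathscr D$ of $P^0$ and an open dense subset $\mathscr G\subset\mathscr U$ with the following properties.
\begin{enumerate}
\item[(a)] Let $P\in\mathscr U$ and $x_0\in D$. All trajectories from $x_0$ remain in $D$. Candidates exist and correspond one-to-one to the points of $Q(x_0)$. Every globally optimal process is a candidate. Every candidate $(x_*,u_*)$ satisfies the Cauchy formula {\rm(\ref{Cauchy})} and is a strict strong local minimum: all admissible processes from $x_0$ with $\|x-x_*\|_\infty\le\gamma$ satisfy
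\begin{equation}\label{Growth}
J(x,u)\ge J(x_*,u_*)+c_0\int_0^\infty e^{-\varrho t}\big(|x-x_*|^2+|u-u_*|^2\big)\,dt .
\end{equation}
\item[(b)] For every $P\in\mathscr G$ there is $d>0$ such that, for almost every $x_0\in D$, the set $Q(x_0)$ is a Cantor set whose nonempty relatively open subsets all have Hausdorff dimension at least $d$. For almost every $x_0$, at most one candidate is globally optimal.
\item[(c)] For $P\in\mathscr G$ and almost every $x_0\in D$,
\[
0<\liminf_{T\to\infty}\frac{\log N_T(x_0)}T\le\limsup_{T\to\infty}\frac{\log N_T(x_0)}T\le2\lambda^+-\varrho+\varepsilon .
\]
For every nonempty open set $O\subset D$,
\[
\liminf_{T\to\infty}\frac1T\log\int_ON_T(x_0)\,dx_0\ge2\lambda^--\varrho-\varepsilon .
\]
\end{enumerate}
\end{theorem}

The reference problem itself has only the candidate $u\equiv0$, by (\ref{Small}) below. The constraint (\ref{P3}) is inactive along all candidates.

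The exponent in (c) has a simple explanation when $\lambda^\pm=\lambda$. By time $T$ there are about $e^{\lambda T}$ distinguishable futures. The adjoint carries information about a future back to $t=0$ with the factor $e^{-(\varrho-\lambda)T}$, and this is the width of the strip of initial states from which that future is stationary. For $\varrho<2\lambda$ the strips must overlap.

\begin{example}
Let $\varrho>0$ be arbitrary. The suspension of a Plykin attractor \cite{Plykin} gives a smooth vector field on $\R^3$ that satisfies (A$_2$). For large $L$, the function $\alpha=L^{-1}\log\|D\phi_L|_{E^u}\|$ is positive on $\Lambda$. Its integral along an orbit piece equals the logarithm of the expansion, up to a bounded error. Multiply the field by a smooth positive function that approximates $2\varrho/(3\alpha)$ on $\Lambda$. The new rates $\lambda^\pm$ are as close to $2\varrho/3$ as we wish, so (A$_4$) holds. With $\varphi^0=a(x)+u$ and $f^0=\frac12|u|^2$, (A$_1$) and (A$_3$) hold as well.

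The proof of Lemma \ref{Generic} shows that $\mathscr G$ contains a pair $(\varphi^0,f^0+W(x))$. Since $\mathscr G$ is open, we may replace $a$ and $W$ by polynomials. Thus Theorem \ref{Main} applies to a problem
\[
\int_0^\infty e^{-\varrho t}\Big(\tfrac12|u|^2+W(x)\Big)dt\to\inf,\qquad \dot x=a(x)+u,\quad x\in\R^3,\quad|u|\le r,
\]
with polynomial data, and to all problems near it.\hfill$\square$
\end{example}

\subsection{The proof of strong local optimality}

Put $\eta=\|P-P^0\|_{C^3}$ and $\delta=\varepsilon/3$. We may assume that both inequalities in (A$_4$) hold with a margin of $5\delta$. We set $\kappa=\varrho-\lambda^+-\delta$. The remaining objects are chosen in the following order, each small enough for those before it:
\begin{itemize}
\item a neighbourhood $\NN$ of $\Lambda\times\{0\}$ in $\R^{2n}$;
\item three lengths $\beta_0\gg\gamma\gg\beta$;
\item the set $D$, then the radius $r$, and finally the bound on $\eta$.
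\end{itemize}
In this subsection the constants $C$ do not depend on $D$, $r$ or $\eta$.

The set $\Lambda$ has arbitrarily small neighbourhoods $D$ on whose smooth boundary $a$ points strictly inward \cite{Wilson}. For small $r$ and $\eta$, all trajectories therefore remain in $D$.

Choose $L$ with $\|D\phi_L\|<e^{(\lambda^++\delta)L}$ on $\Lambda$, and apply continuous dependence on successive intervals of length $L$. This gives a neighbourhood $N_0$ of $\Lambda$ and a number $r_0>0$ with the following property. Along every solution with $x(t)\in N_0$ and $|u(t)|\le r_0$, the transition matrix of $\dot y=\varphi_x(x(t),u(t))y$ satisfies
\begin{equation}\label{Dom}
\|Y(t,s)\|\le Ce^{(\lambda^++\delta)(t-s)},\qquad t\ge s .
\end{equation}

We pass to current values $q=e^{\varrho t}p$ and $\tilde H(x,u,q)=\langle q,\varphi\rangle-f$. By (A$_1$), for small $q$ and $r_0$ the function $\tilde H$ is uniformly concave on $|u|\le r_0$ and has a unique critical point $\hat u(x,q)$ there. The \emph{canonical system}
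\begin{equation}\label{Can}
\dot x=\varphi\big(x,\hat u(x,q)\big),\qquad\dot q=\varrho q-\tilde H_x\big(x,\hat u(x,q),q\big)
\end{equation}
is given by a $C^2$ vector field $X$. We denote its flow by $\Phi_t$. The neighbourhood $\NN$ is taken so small that $x\in N_0$ and $|\hat u|\le r_0$ on it.

\begin{lemma}\label{Cand}
The candidates are exactly the forward orbits of {\rm(\ref{Can})} that start over $D$ and remain in $\NN$. They satisfy
\begin{gather}
q(t)=-\int_t^\infty e^{-\varrho(s-t)}Y(s,t)^Tf_x\big(x(s),u(s)\big)\,ds, \label{Cauchy}\\
\|q\|_\infty+\|u\|_\infty\le C\eta. \label{Small}
\end{gather}
Each $Q(x_0)$ is compact and nonempty. Every optimal process is a candidate, and for almost every $x_0$ at most one candidate is optimal.
\end{lemma}

\noindent{\bf Proof} By (\ref{Dom}), formula (\ref{Cauchy}) gives the only bounded solution of the adjoint equation. Assumption (A$_1$) yields $|f_x|\le C(|u|^2+\eta)$, hence
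\[
\|q\|_\infty\le C(\|u\|_\infty^2+\eta).
\]
By concavity, the maximizer of $\tilde H$ over any ball $|u|\le r'\le r_0$ satisfies $|u|\le C(|q|+\eta)$. For small $r_0$ these two estimates give (\ref{Small}), both for candidates and for forward orbits in $\NN$. Once $C\eta<r$, the two classes coincide. In particular $Q(x_0)$ is compact, and $p(0)$ and the process determine each other.

For a continuous control with values in $U$, define $x$ by (\ref{P2}) and $q$ by (\ref{Cauchy}). The new control $\hat u(x,q)$ is bounded by $C(r^2+\eta)\le r$ and is uniformly Lipschitz in $t$. This map of controls is continuous for locally uniform convergence. By the Schauder--Tychonoff theorem it has a fixed point, which is a candidate.

Fix a control. By (\ref{Dom}) and dominated convergence, its cost from time $t$ on is a differentiable function of the state at time $t$, with gradient $-e^{-\varrho t}q(t)$ given by (\ref{Cauchy}). If the control is optimal, a needle variation at a Lebesgue point now gives (\ref{MP2}); this is the argument of \cite{AseVel}. The gradients at $t=0$ are uniformly bounded, so the value function $V$ is locally Lipschitz. At a point where $V$ is differentiable, every optimal process has $p(0)=-\nabla V(x_0)$.\done

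\begin{lemma}\label{Suff}
Let $(x_*,u_*)$ be a candidate and $(x,u)$ an admissible process with the same initial state. Put $y=x-x_*$ and $v=u-u_*$. If $|y|\le\gamma$ on $[0,T]$, then
\begin{equation}\label{FinT}
\int_0^Te^{-\varrho t}\big[f(x,u)-f(x_*,u_*)\big]dt\ge c_0\int_0^Te^{-\varrho t}\big(|y|^2+|v|^2\big)dt-Ce^{-\varrho T}.
\end{equation}
\end{lemma}

\noindent{\bf Proof} We use a quadratic form of Lewowicz type \cite{Lew}. For a point $x$ and a vector $y$ put $\mu(t)=e^{-\varrho t}|D\phi_t(x)y|^2$. On $\Lambda$, the $E^u$-component makes $\mu$ grow in forward time, because $\varrho<2\lambda^-$. The $E^{cs}$-component makes it grow in backward time. Hence $\mu(L)+\mu(-L)\ge3\mu(0)$ on $\Lambda$ for large $L$. Define a symmetric $C^1$ matrix function near $\Lambda$ by
\[
\langle S(x)y,y\rangle=\int_0^L\mu(t)\,dt-\int_{-L}^0\mu(t)\,dt .
\]
Differentiation along the flow gives $S'a+A^TS+SA-\varrho S\ge I$ on $\Lambda$, where $A=a'$.

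Now $\dot y=\varphi_x(x_*,u_*)y+O(|y|^2+|v|)$. For small $\gamma$, $D$, $r$ and $\eta$ we therefore have
\[
\frac d{dt}\Big(e^{-\varrho t}\langle S(x_*)y,y\rangle\Big)\ge e^{-\varrho t}\Big(\tfrac14|y|^2-C|v|^2\Big).
\]
Since $y(0)=0$, integration yields
\begin{equation}\label{Poincare}
\int_0^Te^{-\varrho t}|y|^2dt\le C\int_0^Te^{-\varrho t}|v|^2dt+Ce^{-\varrho T}.
\end{equation}
By the adjoint equation, the left side of (\ref{FinT}) equals
\[
\int_0^Te^{-\varrho t}\big[\tilde H(x_*,u_*,q)-\tilde H(x,u,q)+\langle\tilde H_x(x_*,u_*,q),y\rangle\big]dt+e^{-\varrho T}\langle q(T),y(T)\rangle .
\]
We have $\tilde H_u(x_*,u_*,q)=0$. By (A$_1$) and (\ref{Small}), the matrices $\tilde H_{xx}$, $\tilde H_{xu}$ and $\tilde H_{uu}+R$ are $O(r+\eta)$. So Taylor's formula bounds the bracket from below by
\[
c_1|v|^2-C(r+\eta)\big(|y|^2+|v|^2\big),
\]
where $c_1>0$ depends only on $R$. Together with (\ref{Poincare}) this gives (\ref{FinT}) for small $r$ and $\eta$.\done

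Letting $T\to\infty$ gives (\ref{Growth}). Part (a) and the last assertion of part (b) are proved.

\subsection{The folds of the solution set}

Let
\[
\E=\{(x_0,q)\mid x_0\in D,\ q\in Q(x_0)\}.
\]
This set is forward invariant under $\Phi_t$. For $P^0$ it equals $D\times\{0\}$, and $\Lambda\times\{0\}$ is the maximal invariant set in $\NN$. Along this set the linearization of (\ref{Can}) is
\begin{equation}\label{Lin}
\dot y=Ay+BR^{-1}B^T\xi,\qquad\dot\xi=(\varrho I-A^T)\xi .
\end{equation}
The growth rates of the two diagonal blocks lie in
\[
(-\infty,0]\cup[\lambda^-,\lambda^+]\qquad\text{and}\qquad[\varrho-\lambda^+,\varrho-\lambda^-]\cup[\varrho,\infty).
\]
By (A$_4$) we have $0<\varrho-\lambda^+\le\varrho-\lambda^-<\lambda^-$. A block triangular system has an exponential dichotomy at every rate at which both diagonal blocks have one. Hence there is an invariant splitting
\[
\R^{2n}=F^{cs}\oplus F^w\oplus F^{uu}
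\]
into bundles of dimensions $n-1$, $1$ and $n$, with $F^{cs}=E^{cs}\times\{0\}$.

So $\Lambda\times\{0\}$ is hyperbolic. For $P$ near $P^0$ it continues to a hyperbolic set $K\subset\E$ (Appendix \ref{AppA}). The splitting continues too, and for $t\ge0$ it satisfies
\begin{equation}\label{Rates}
\begin{gathered}
\|D\Phi_t|_{F^{cs}}\|\le Ce^{\delta t},\qquad
C^{-1}e^{\kappa t}\le\|D\Phi_t|_{F^w}\|\le Ce^{(\varrho-\lambda^-+\delta)t},\\
\|D\Phi_{-t}|_{F^{uu}}\|\le Ce^{-(\lambda^--\delta)t}.
\end{gathered}
\end{equation}

Assumption (A$_3$) enters at the following point. Let $(y,\xi)$ be a nonzero solution of (\ref{Lin}) in $F^w$. Then $\xi\ne0$, the covector $\xi$ annihilates $E^{cs}$, and $e^{-\varrho t}\langle\xi,y\rangle\to0$. Therefore
\[
\langle\xi(0),y(0)\rangle=-\int_0^\infty e^{-\varrho t}\langle R^{-1}B^T\xi,B^T\xi\rangle\,dt<0,
\]
and so $y(0)\notin E^{cs}$. It follows that
\begin{equation}\label{Vert}
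\{0\}\times\R^n\ \text{ is transverse to }\ F^{cs}\oplus F^w .
\end{equation}

For $k\in K$ let $W^u(k)$ be the local unstable manifold. It is tangent to $F^w\oplus F^{uu}$ at $k$, and the bundle $F^{uu}$ extends to it. A \emph{slow function} is a function on $W^u(k)$ with a nonvanishing Lipschitz differential whose kernel is $F^{uu}$. A \emph{test pair} $(\Sigma,\psi)$ is of one of two types.
\begin{enumerate}
\item[(V)] $\Sigma=\Gamma\times\R^n$ and $\psi(x,q)=\langle e,x\rangle$. Here $\Gamma\subset D$ is a short open segment whose unit direction $e$ is close to $E^u$ at the nearby points of $\Lambda$.
\item[(S)] $\Sigma=W^u(k)$, and $\psi$ is a slow function.
\end{enumerate}
In type (V), the level sets of $\psi$ on $\E\cap\Sigma$ are the sets $\{x_0\}\times Q(x_0)$. Every point of $D$ has a neighbourhood filled by parallel segments $\Gamma$ of this type.

A compact arc $I\subset\E\cap\Sigma$ is a \emph{cell of age $t$} if $\Phi_t(I)$ has diameter $\beta$. For $z\in\E\cap\Sigma$, let $m(z,t)$ be the norm at $\Phi_tz$ of the differential of $\psi\circ\Phi_{-t}$ on $\Phi_t\Sigma$. We write $|\psi(I)|$ for the length of the interval $\psi(I)$. From now on constants may depend on $P$.

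The next lemma is proved in Appendix \ref{AppB}. Its constants are uniform over the pairs of type (V), except where a fixed arc is involved.

\begin{lemma}[Rescaling]\label{Resc}
Let $P\in\mathscr U$ and let $(\Sigma,\psi)$ be a test pair.
\begin{enumerate}
\item[(i)] The set $\E\cap\Sigma$ is a one-dimensional topological manifold. Slow functions exist. They can be chosen with $\psi(k)=0$, $|d\psi(k)|=1$ and uniform $C^{1,1}$ bounds as $k$ and $P$ vary.
\item[(ii)] Every short arc is a cell, and its age tends to infinity as its diameter tends to zero. If $I$ is a cell of large age $t$ and $z\in I$, then
\[
|\psi(I)|\le Cm(z,t),\qquad C^{-1}e^{-(\varrho-\lambda^-+\delta)t}\le m(z,t)\le Ce^{-\kappa t}.
\]
\item[(iii)] For large $t$, a fixed short arc consists of $M$ consecutive cells of age $t$ and part of one more, where
\[
C^{-1}e^{(\lambda^--\delta)t}\le M\le Ce^{(\lambda^++\delta)t}.
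\]
Two points of one cell are not $t$-separated. The points that are not $t$-separated from a given point meet at most $C$ of these cells.
\item[(iv)] If $z,z'\in\E\cap\Sigma$ are not $T$-separated, then $|\Phi_tz-\Phi_tz'|\le Ce^{-\kappa(T-t)}$ on $[0,T]$.
\item[(v)] Let $(\Sigma_j,\psi_j)$ be pairs of type {\rm(V)}, or one fixed pair of type {\rm(S)}. Let $z_j\in\E\cap\Sigma_j$, $t_j\to\infty$ and $\Phi_{t_j}z_j\to k$. Then $k\in K$. In suitable parametrizations, the portions of $\Phi_{t_j}(\E\cap\Sigma_j)$ around $\Phi_{t_j}z_j$ converge uniformly to an arc in $K\cap W^u(k)$ that contains all points of this set within $2\beta$ of $k$. (Here $\Sigma_j$ is prolonged if $z_j$ is near its boundary.) Along a subsequence, the functions
\[
\big(\psi_j\circ\Phi_{-t_j}-\psi_j(z_j)\big)/m(z_j,t_j)
\]
converge uniformly on these portions to the restriction of a slow function.
\end{enumerate}
\end{lemma}

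An \emph{unstable arc} is an arc in some $K\cap W^u(k)$ with diameter at most $\beta$. We call it \emph{flat} if a slow function is constant on it, and \emph{monotone} if a slow function is weakly monotone along it. These notions do not depend on the slow function. Indeed, any two slow functions are locally strictly monotone functions of each other, in the same sense throughout.

\begin{lemma}\label{Dich}
Either all unstable arcs are flat, or none is monotone.
\end{lemma}

\noindent{\bf Proof} Points with a dense forward orbit are dense in $K$, and this property is constant on weak stable manifolds. By the local product structure, every unstable arc $I$ has an interior point with a dense forward orbit. Lemma \ref{Resc}(v) then shows that every unstable arc is a limit of subarcs of images $\Phi_{t_j}(I)$, with convergence of the slow functions. So if one unstable arc is flat, all are.

Suppose that none is flat, and fix an unstable arc $I$ with a slow function $\psi$. There is $c>0$ such that $|\psi(I')|\ge c\,m(z,t)$ for all cells $I'\subset I$ of large age $t$ and all $z\in I'$. Otherwise (v) would produce a flat arc of diameter $\beta$. By (ii) and (iii), the total variation of $\psi$ along $I$ is at least a constant times
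\[
e^{(\lambda^--\delta)t}\,e^{-(\varrho-\lambda^-+\delta)t}=e^{(2\lambda^--\varrho-2\delta)t}.
\]
This tends to infinity with $t$. Hence $\psi$ is not monotone along $I$.\done

Let $\mathscr G$ be the set of $P\in\mathscr U$ for which no unstable arc is monotone.

\begin{lemma}\label{Generic}
If $\mathscr U$ is small, then $\mathscr G$ is open and dense in $\mathscr U$.
\end{lemma}

\noindent{\bf Proof} The unstable arcs, the manifolds $W^u(k)$ and the bundle $F^{uu}$ depend continuously on $P$. By Lemma \ref{Resc}(i), flatness passes to limits. So $\mathscr G$ is open.

For density we use a Melnikov integral. Let
\[
\Omega\big((y,\xi),(y',\xi')\big)=\langle y,\xi'\rangle-\langle y',\xi\rangle .
\]
The function $e^{-\varrho t}\Omega$ is constant along any two solutions of the variational equation of (\ref{Can}). Letting $t\to-\infty$ and using (\ref{Rates}), we see that $\Omega$ vanishes on $F^{uu}$. Thus $F^{uu}$ is Lagrangian and meets $F^{cs}$ only in $0$. The vectors of $F^{uu}$ that are $\Omega$-orthogonal to $F^{cs}$ therefore form an invariant line $\ell$. It depends continuously on $P$, and for $P^0$ it equals $E^u\times\{0\}$.

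Choose a periodic orbit in $\Lambda$ and an orbit homoclinic to it. For $P\in\mathscr U$ let $\Pi$ and $z(t)=(x(t),q(t))$ be their continuations in $K$. Let $j(t)=(y(t),\xi(t))$ be a nonzero solution of the variational equation along $z(t)$ that lies in $\ell$.

For $P^0$, the vector $y$ is transverse to $\dot x$, and the homoclinic orbit crosses a small ball around one of its points only once. So there is a smooth function $w$, supported in that ball and away from the periodic orbit, such that
\begin{equation}\label{Mel}
\int_\R e^{-\varrho t}\big\langle\nabla w(x(t)),y(t)\big\rangle\,dt\ne0 .
\end{equation}
The integrand has compact support. By continuity, (\ref{Mel}) holds for all $P\in\mathscr U$ if $\mathscr U$ is small.

Let $P\in\mathscr U\setminus\mathscr G$ and put $P_\tau=(\varphi,f+\tau w)$. The canonical field changes by $\tau(0,\nabla w)$. Thus $\Pi$ and its local invariant manifolds do not depend on $\tau$. The homoclinic orbit is a transverse intersection, so it has a $C^1$ continuation $z_\tau(t)$. The derivative $\zeta=\partial_\tau z_\tau|_{\tau=0}$ solves
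\[
\dot\zeta=DX(z)\zeta+(0,\nabla w(x)),
\]
and $\zeta(t_+)\in F^{cs}$ for large $t_+$.

Suppose that $P_\tau\notin\mathscr G$ for all small $\tau$. For very negative $t_-$, the point $z_\tau(t_-)$ is joined to $\Pi$ by an unstable arc, and this arc is flat. So $z_\tau(t_-)$ lies in the union of the local leaves of $F^{uu}$ through the points of $\Pi$. This union is a $C^1$ manifold independent of $\tau$, and hence $\zeta(t_-)\in F^{uu}\oplus\R X$. Since $X\in F^{cs}$, we obtain $\Omega(j,\zeta)=0$ at both $t_-$ and $t_+$. But
\[
\frac d{dt}\big(e^{-\varrho t}\Omega(j,\zeta)\big)=e^{-\varrho t}\langle y,\nabla w(x)\rangle,
\]
which contradicts (\ref{Mel}). Therefore $P_\tau\in\mathscr G$ for arbitrarily small $\tau$.\done

\begin{lemma}[Uniform folds]\label{Fold}
Let $P\in\mathscr G$. There are $c,t_0>0$ with the following property. For every pair of type {\rm(V)}, every cell $I$ of age $t\ge t_0$ contains arcs $I'$ and $I''$ such that, for $z\in I$,
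\[
\operatorname{dist}\big(\Phi_tI',\Phi_tI''\big)\ge c,\qquad
|\psi(I')\cap\psi(I'')|\ge c\,m(z,t),\qquad|\psi(I')\cap\psi(I'')|\ge c\,|\psi(I)| .
\]
\end{lemma}

\noindent{\bf Proof} By Lemma \ref{Resc}(ii), the third inequality follows from the second after decreasing $c$. The values $m(z,t)$, $z\in I$, are comparable by Step 3 of Appendix \ref{AppB}, so it suffices to consider one $z$. Suppose that the first two inequalities cannot be achieved with $c=1/j$ for a cell of age $t_j\ge j$. By (v), a subsequence of the rescaled cells converges to an unstable arc with a slow function $\psi_\infty$.

This arc is not monotone. After a change of sign, it has parameters $\theta_1<\theta_2<\theta_3$ with
\[
\psi_\infty(\theta_2)>\max\{\psi_\infty(\theta_1),\psi_\infty(\theta_3)\}.
\]
For small $h>0$, the subarcs $[\theta_1,\theta_2-h]$ and $[\theta_2+h,\theta_3]$ have positive distance, and their images under $\psi_\infty$ share an interval. Both properties persist under uniform approximation, which is a contradiction.\done

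\subsection{The proof of the multiplicity statements}

Let $P\in\mathscr G$ and fix a pair of type (V). We identify $x_0\in\Gamma$ with $s=\langle e,x_0\rangle$. It suffices to prove the almost-everywhere statements on each $\Gamma$ and then apply Fubini's theorem. The sets involved are measurable: $N_T$ is a Borel function, $Q(\cdot)$ is upper semicontinuous, and Hausdorff dimension is a Borel function of a compact set \cite{MM}.

By Lemma \ref{Fold}, $\psi$ is constant on no arc. Hence every $Q(x_0)$ is totally disconnected.

\medskip\noindent{\bf Branching.}
Fix an integer $b\ge2/c$ and a short arc $I_0\subset\E\cap\Sigma$. Subdivide $J_0=\psi(I_0)$ repeatedly into $b$ equal parts. Suppose that an arc $I\subset I_0$ is mapped by $\psi$ onto an interval $J$ of generation $j$. By the intermediate value theorem, each of the $b$ children of $J$ is the image of a subarc of $I$. By Lemma \ref{Fold}, one child is the image of two subarcs whose images under $\Phi_t$ are at distance at least $c$, where $t$ is the age of $I$. We designate one such child as \emph{branching}. Lemma \ref{Resc}(ii) gives $b^{-j}|J_0|\le Ce^{-\kappa t}$, so
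\begin{equation}\label{Age}
t\le C_1j+C(I_0),\qquad C_1=\kappa^{-1}\log b .
\end{equation}

For every arc that arises, fix one subarc for each ordinary child and two for the branching child. Now take a point $s\in J_0$ that is not a subdivision point, and a sequence $\sigma\in\{0,1\}^{\mathbb N}$. They determine nested arcs $I_0\supset I_1\supset\cdots$. At step $j$ we follow the child that contains $s$. If it is branching, $\sigma_j$ selects one of the two subarcs. The intersection of these arcs is connected, and $\psi$ equals $s$ on it. So it is a single point $z(s,\sigma)$.

Give $s$ the normalized Lebesgue measure, and let the $\sigma_j$ be independent fair coins. Given the past, the next digit of $s$ selects the branching child with probability $1/b$. By the law of large numbers, the number $n_j(s,\sigma)$ of branchings in the first $j$ steps satisfies
\begin{equation}\label{LLN}
n_j(s,\sigma)/j\to1/b\quad\text{for almost all }(s,\sigma).
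\end{equation}
Fix $s$ such that (\ref{LLN}) holds for almost all $\sigma$. Let $\nu_s$ be the distribution of $z(s,\sigma)$. It is a probability measure on $I_0\cap\psi^{-1}(s)$.

If two coin sequences first choose different arcs within the first $j$ steps, then the corresponding orbits are at least $c$ apart at some time bounded by (\ref{Age}). Therefore
\begin{equation}\label{Ball}
\nu_s\big\{z'\ \big|\ |\Phi_tz'-\Phi_tz(s,\sigma)|<c\ \text{ for }0\le t\le C_1j+C(I_0)\big\}\le2^{-n_j(s,\sigma)} .
\end{equation}

\medskip\noindent{\bf Part (b).}
By Gronwall's inequality, the set in (\ref{Ball}) contains a ball about $z(s,\sigma)$ of radius $c(I_0)e^{-C_2j}$, where $C_2$ depends only on $P$. So the lower local dimension of $\nu_s$ is almost everywhere at least
\[
d=\frac{\log2}{b\,C_2}.
\]
By the mass distribution principle \cite{Falconer}, $\dim_H\big(I_0\cap\psi^{-1}(s)\big)\ge d$ for almost every $s\in\psi(I_0)$.

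Apply this to countably many short arcs whose interiors form a base of $\E\cap\Sigma$. For almost every $x_0\in\Gamma$, every nonempty relatively open subset of $Q(x_0)$ then has dimension at least $d$. In particular $Q(x_0)$ has no isolated point. Being also nonempty, compact and totally disconnected, it is a Cantor set.

\medskip\noindent{\bf Part (c).}
Let $T=C_1j+C'$ with a large constant $C'$. By Lemma \ref{Resc}(iv), every point of the fibre that is not $T$-separated from $z(s,\sigma)$ belongs to the set in (\ref{Ball}). By (\ref{LLN}), there is a set of sequences $\sigma$ of measure at least $1/2$ on which $n_j\ge j/(2b)$ for all large $j$. A maximal $T$-separated family among the corresponding points has at least $2^{j/(2b)-1}$ members. This proves that the lower growth rate is positive almost everywhere.

Next let $\Gamma'\subset\Gamma$ be a compact segment. The part of $\E$ over $\Gamma'$ is covered by finitely many short arcs. Divide them into cells $I_i$ of age $T$. By (iii), $N_T(s)$ is at most the number of $i$ with $s\in\psi(I_i)$. Hence, by (ii) and (iii),
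\[
\int_{\Gamma'}N_T\,ds\le\sum_i|\psi(I_i)|\le Ce^{(2\lambda^+-\varrho+2\delta)T}.
\]
Markov's inequality and the Borel--Cantelli lemma along integer $T$ give the upper bound in (c).

Finally let $\Gamma\subset O$, and divide one short arc into cells $I_i$ of age $T$. By the last statement in (iii), $N_T(s)$ is at least $C^{-1}$ times the number of $i$ with $s\in\psi(I_i)$. Lemma \ref{Fold}, (ii) and (iii) give
\[
\int_\Gamma N_T\,ds\ge C^{-1}\sum_i|\psi(I_i)|\ge C_\Gamma^{-1}e^{(2\lambda^--\varrho-2\delta)T}.
\]
Fatou's lemma over a family of parallel segments gives the last inequality in (c). This completes the proof of Theorem \ref{Main}.\done

\subsection{On transversality conditions}

By Theorem \ref{Main}(a), every condition that is necessary for a strong local minimum holds for all candidates. The same is true of conditions for global optimality that use the data only near the process.

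\begin{corollary}\label{NoGo}
In the setting of Theorem \ref{Main}, let $(x_*,u_*)$ be a candidate for some $P\in\mathscr U$. There is a bounded function $g(t,x)\ge0$, smooth in $x$ and zero for $|x-x_*(t)|\le\gamma/3$, such that $(x_*,u_*)$ is the unique global minimum when $f$ is replaced by $f+g$.
\end{corollary}

\noindent{\bf Proof} Take $g=M\,\vartheta(|x-x_*(t)|)$, where $\vartheta\ge0$ is smooth, vanishes on $[0,\gamma/3]$ and equals $1$ on $[\gamma/2,\infty)$. Competitors with $\|x-x_*\|_\infty\le\gamma$ are covered by (\ref{Growth}).

For any other competitor, let $T$ be the first time at which $|x-x_*|=\gamma$. By (\ref{FinT}) and the boundedness of $f$, its original cost is at least $J(x_*,u_*)-Ce^{-\varrho T}$. Velocities are bounded, so $g=M$ along it on an interval $[T,T+h]$ with a fixed $h>0$. For large $M$ the added cost exceeds $Ce^{-\varrho T}$.\done

Suppose that a condition is necessary for global optimality in problems with time-dependent integrands, and that it depends on the data only in an arbitrarily thin uniform tube about the trajectory. Then it holds on the entire Cantor set.

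\section{Problems with finite and with infinite horizon}\label{SecHorizon}

The following standard consequence of Sard's theorem shows where the usual count of boundary conditions remains valid.

\begin{proposition}\label{Sard}
Let $\varrho>0$ and let $\mathscr H(x,q)$ be of class $C^2$ on an open subset of $\R^{2n}$. Consider the solutions of $\dot x=\mathscr H_q$, $\dot q=\varrho q-\mathscr H_x$ with $x(0)=x_0$.
\begin{enumerate}
\item[(a)] Fix $T<\infty$ and a $C^2$ terminal cost $\Psi$. For almost every $x_0$, the solutions with $q(T)=-\nabla\Psi(x(T))$ are isolated.
\item[(b)] For almost every $x_0$, at most countably many solutions converge to an equilibrium of the system.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof} In (a) the initial values form a $C^1$ manifold of dimension $n$. We apply Sard's theorem to its projection onto the state space.

In (b), the spectrum of the linearization at an equilibrium is symmetric about $\varrho/2$. So at most $n$ eigenvalues have nonpositive real part. By the centre-stable manifold theorem \cite[Theorem III.7]{Shub}, all forward orbits that stay in a small neighbourhood of the equilibrium lie in a $C^1$ manifold of dimension at most $n$. Countably many such neighbourhoods cover all equilibria. The initial values in question therefore lie in countably many backward images of these manifolds, and Sard's theorem applies again.\done

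For $P\in\mathscr G$, Theorem \ref{Main}(b) and the slicing inequality for Hausdorff measures give
\[
\dim_H\E\ge n+d>n .
\]
So $\E$ is not contained in any countable union of Lipschitz images of $\R^n$. No substitution of time and no locally Lipschitz change of variables can therefore produce $\E$ from the solution set of a finite-horizon system with $n$ states as in Proposition \ref{Sard}(a). Part (b) of the proposition shows that the excess comes from solutions that do not converge.

\begin{remark}
Some upper bound on $\varrho$ is needed. Suppose that $\varrho>2(\lambda^++\delta)$. Apply (\ref{Dom}) along the controls $u_*+\theta v$, $0\le\theta\le1$. This gives
\[
|y(t)|\le C\int_0^te^{(\lambda^++\delta)(t-s)}|v(s)|\,ds .
\]
By Young's inequality, (\ref{Poincare}) then holds for all competitors, and so does (\ref{Growth}). Thus there is exactly one candidate. When $\lambda^-=\lambda^+$, the upper bound in (A$_4$) cannot be increased.\hfill$\square$
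\end{remark}

\begin{remark}
We have not determined the exact dimension of $Q(x_0)$ or the exact growth rate of $N_T(x_0)$ for almost every $x_0$. The lower bound $2\lambda^--\varrho-\varepsilon$ is proved for the mean. The proof does not cover $\dim E^u>1$ or the range $2\lambda^-\le\varrho\le2\lambda^+$.\hfill$\square$
\end{remark}

\appendix

\section{Tools from the theory of hyperbolic sets}\label{AppA}

We use the following standard facts for the locally maximal hyperbolic set $\Lambda\times\{0\}$ of the reference canonical flow; see \cite[Chapters 5 and 6]{FH} and \cite{HPS}. They hold if $\NN$ and $\eta$ are small.

\begin{enumerate}
\item[(H$_1$)] \emph{Structural stability.} The maximal invariant set $K$ of $\Phi_t$ in $\NN$ is hyperbolic. There is a homeomorphism $\chi:\Lambda\to K$ that takes orbits to orbits. It depends continuously on $P$ and is the inclusion for $P^0$. Consequently the average speed of the associated time change tends to $1$, uniformly, as $\eta\to0$. Dominated splittings persist, with arbitrarily small losses in their rates.

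\item[(H$_2$)] \emph{Invariant manifolds.} Each $k\in K$ has a local weak stable manifold $W^{cs}(k)$ and a local unstable manifold $W^u(k)$. They are $C^2$ discs of uniform size, and they depend continuously on $k$ and $P$ in the $C^1$ topology. The set $K$ has a local product structure. Every point whose forward orbit stays in $\NN$ lies on some $W^{cs}(k)$. At a point whose backward orbit stays in $\NN$, the space $F^{uu}$ is defined as the intersection of the forward images of the strong unstable cones. It depends continuously on the point and on $P$.

\item[(H$_3$)] \emph{Holonomy.} An \emph{unstable disc} is a graph with small Lipschitz constant over a ball of radius $\beta_0$ in $F^w\oplus F^{uu}$, centred at a point of $\E$. Here the bundles are extended continuously to $\NN$. Each nearby $W^{cs}(k)$ meets such a disc $\Delta$ in exactly one point.

Since $\Lambda$ is an attractor, it contains its unstable curves. Apply $\chi$ to a segment of such a curve and slide along the manifolds $W^{cs}$. This maps the segment homeomorphically onto an arc in $\Delta$. The arc consists of points with forward orbit in $\NN$. For a suitable segment it contains, in its interior, all such points of $\Delta$ within $4\gamma$ of the centre. These parametrizations are compatible with the two flows and depend continuously on $\Delta$ and $P$. By compactness, they and their inverses are equicontinuous.
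\end{enumerate}

\section{The proof of the rescaling lemma}\label{AppB}

\noindent{\bf Step 1: Flags.}
The derivative $D\Phi_L$ acts on flags $V^n\subset V^{n+1}\subset\R^{2n}$. By (\ref{Rates}), the invariant flags $F^{uu}\subset F^w\oplus F^{uu}$ are attracting. Choose $L$ large, and then $\NN$ and $\eta$ small. There is then a field of small neighbourhoods of these flags that $D\Phi_L$ maps into itself along orbit pieces in $\NN$. On these neighbourhoods, $D\Phi_L$
\begin{itemize}
\item contracts distances between flags by the factor $1/2$;
\item expands the vectors of $V^{n+1}$ by at least $e^{\kappa L}$;
\item multiplies the line $V^{n+1}/V^n$ by a factor between $e^{\kappa L}$ and $e^{(\varrho-\lambda^-+\delta)L}$.
\end{itemize}

A test pair carries the flags $\ker d\psi\subset T\Sigma$. The two spaces are uniformly transverse to $F^{cs}\oplus F^w$ and to $F^{cs}$, respectively. For type (V) this follows from (\ref{Vert}) and the choice of $e$. So the flags enter the neighbourhoods after a bounded time. Steps 1--3 also apply to $\Sigma=W^u(k)$ with a linear function $\psi$ whose kernel in $T_kW^u(k)$ is $F^{uu}$.

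\medskip\noindent{\bf Step 2: Discs.}
Let $z\in\E\cap\Sigma$, and prolong $\Sigma$ to a disc of fixed radius about $z$ if necessary. Apply the graph transform along the orbit of $z$. For $t$ beyond a fixed bound, $\Phi_t\Sigma$ contains an unstable disc $\Delta_t(z)$ centred at $\Phi_tz$. This disc contains $\Phi_tz'$ for every $z'\in\Sigma$ whose orbit stays within $3\gamma$ of the orbit of $z$ on $[0,t]$. By the expansion in Step 1,
\begin{equation}\label{Back}
|\Phi_{-s}z'-\Phi_{-s}z''|\le Ce^{-\kappa s}|z'-z''|,\qquad z',z''\in\Delta_t(z),\quad0\le s\le t .
\end{equation}
By (\ref{Small}), two points of $\E$ that are not $T$-separated have orbits within $3\gamma$ on $[0,T]$. This gives (iv).

By (\ref{Back}), an arc cannot keep diameter below $\beta$ for all time, so every short arc is a cell. Its age tends to infinity as its diameter tends to zero, by continuity of the flow. If $I$ is a cell of age $t$ and $z\in I$, then $\Phi_tI\subset\Delta_t(z)$ by connectedness. Since $\beta\ll\gamma$, (\ref{Back}) shows that two points of $I$ are not $t$-separated.

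\medskip\noindent{\bf Step 3: Distortion.}
Put $\psi_t=\psi\circ\Phi_{-t}$ on $\Delta_t(z)$. Take $z',z''\in\Delta_t(z)$. Let $d_i$ be the distance between $\Phi_{-iL}z'$ and $\Phi_{-iL}z''$, and let $e_i$ be the distance between the transported flags at these points. Since $D\Phi_L$ is Lipschitz, Step 1 gives
\[
e_i\le\tfrac12e_{i+1}+Cd_{i+1}.
\]
On the bounded initial stretch of time we have $e_i\le Cd_i$, because the flags of $(\Sigma,\psi)$ are Lipschitz. Summing and using (\ref{Back}), we obtain
\begin{equation}\label{Sum}
\sum_i(d_i+e_i)\le C|z'-z''| .
\end{equation}

The norm $|d\psi_t|$ equals $|d\psi|$ divided by the product of the successive factors on $V^{n+1}/V^n$. This gives the bounds on $m(z,t)$ in (ii). The logarithm of each factor is a Lipschitz function of the point and the flag, so (\ref{Sum}) yields
\[
\big|\log|d\psi_t(z')|-\log|d\psi_t(z'')|\big|\le C|z'-z''| .
\]
Thus the discs $\Delta_t(z)$ and the functions $(\psi_t-\psi(z))/m(z,t)$ are uniformly bounded in $C^{1,1}$. The differentials of these functions are also uniformly bounded away from zero. In particular $|\psi(I)|\le Cm(z,t)$ for every cell, which completes (ii).

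\medskip\noindent{\bf Step 4: Limits.}
Let $t_j\to\infty$ and $\Phi_{t_j}z_j\to k$. The full orbit of $k$ lies in $\NN$, so $k\in K$. By Step 3 and the Arzel\`a--Ascoli theorem, a subsequence of the discs and of the normalized functions converges in $C^1$. Inequality (\ref{Back}) holds on the limit disc for all $s\ge0$, so this disc lies in the unstable manifold of $k$. By the contraction of flags, the kernel of the limit differential is $F^{uu}$. Hence the limit function is slow. The convergence of the arcs follows from (H$_3$). This proves (v).

Now fix $k\in K$, and apply the same argument to $z_j=\Phi_{-t_j}k$ and the linear functions on $W^u(z_j)$ described in Step 1. It produces a slow function on $W^u(k)$, with the uniform bounds stated in (i).

\medskip\noindent{\bf Step 5: Arcs and their number.}
Apply (H$_3$) to $\Delta_t(z)$ for one fixed $t$, and pull back by the flow. This shows that $\E\cap\Sigma$ is an open arc near $z$, which completes (i). It also parametrizes every short arc by a segment of an unstable curve of $\Lambda$.

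Let $I$ be a cell of age $t$ inside a fixed short arc, and let $\tilde I$ be its parameter segment. By (H$_1$) and (H$_3$), the arc $\Phi_tI$ is parametrized by $\phi_{t'}\tilde I$, where $|t'-t|\le\delta't+C$. The number $\delta'$ is as small as we wish if $\eta$ is small. By equicontinuity, the length of $\phi_{t'}\tilde I$ lies between two positive constants. The definition of $\lambda^\pm$ now gives
\[
C^{-1}e^{-(\lambda^++\delta)t}\le\operatorname{length}\tilde I\le Ce^{-(\lambda^--\delta)t}.
\]
Cut the fixed arc successively into cells of age $t$ and add the lengths of their parameter segments. This gives the bounds on $M$ in (iii).

Finally, consider the cells that contain a point not $t$-separated from $z$. Their images under $\Phi_t$ lie in $\Delta_t(z)$, within $4\gamma$ of the centre. By (H$_3$) they correspond to nonoverlapping segments of length at least $C^{-1}$ inside a segment of length at most $C$. So their number is bounded. This completes (iii).\done

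\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}
\bibitem{AHV} Arnaud, M.-C., Humili\`ere, V., Viterbo, C.: Higher dimensional Birkhoff attractors (with an appendix by M. Zavidovique). arXiv:2404.00804 (2024).
\bibitem{AK} Arrow, K.J., Kurz, M.: Public Investment, the Rate of Return, and Optimal Fiscal Policy. Johns Hopkins Press, Baltimore (1970).
\bibitem{AseKry} Aseev, S.M., Kryazhimskii, A.V.: The Pontryagin maximum principle and optimal economic growth problems. Proc. Steklov Inst. Math. 257, 1--255 (2007).
\bibitem{AseVel} Aseev, S.M., Veliov, V.M.: Maximum principle for infinite-horizon optimal control problems under weak regularity assumptions. Trudy Inst. Mat. i Mekh. UrO RAN 20(3), 41--57 (2014).
\bibitem{Aubry} Aubry, S., Abramovici, G.: Chaotic trajectories in the standard map. The concept of anti-integrability. Physica D 43, 199--219 (1990).
\bibitem{BM} Boldrin, M., Montrucchio, L.: On the indeterminacy of capital accumulation paths. J. Econom. Theory 40, 26--39 (1986).
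\bibitem{BD} Bonatti, C., D\'{\i}az, L.J.: Persistent nonhyperbolic transitive diffeomorphisms. Ann. of Math. 143, 357--396 (1996).
\bibitem{Falconer} Falconer, K.: Techniques in Fractal Geometry. Wiley, Chichester (1997).
\bibitem{FH} Fisher, T., Hasselblatt, B.: Hyperbolic Flows. European Mathematical Society (2019).
\bibitem{HNW} Hadjiloucas, D., Nicol, M., Walkden, C.: Regularity of invariant graphs over hyperbolic systems. Ergodic Theory Dynam. Systems 22, 469--482 (2002).
\bibitem{Halkin} Halkin, H.: Necessary conditions for optimal control problems with infinite horizons. Econometrica 42, 267--272 (1974).
\bibitem{HPS} Hirsch, M.W., Pugh, C.C., Shub, M.: Invariant Manifolds. Lecture Notes in Math. 583, Springer (1977).
\bibitem{KMY} Kaplan, J.L., Mallet-Paret, J., Yorke, J.A.: The Lyapunov dimension of a nowhere differentiable attracting torus. Ergodic Theory Dynam. Systems 4, 261--281 (1984).
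\bibitem{Khlopin} Khlopin, D.V.: Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions. arXiv:1910.12092 (2019).
\bibitem{Lew} Lewowicz, J.: Lyapunov functions and topological stability. J. Differential Equations 38, 192--209 (1980).
\bibitem{MM} Mattila, P., Mauldin, R.D.: Measure and dimension functions: measurability and densities. Math. Proc. Cambridge Philos. Soc. 121, 81--100 (1997).
\bibitem{Michel} Michel, P.: On the transversality condition in infinite horizon optimal problems. Econometrica 50, 975--985 (1982).
\bibitem{Plykin} Plykin, R.V.: Sources and sinks of A-diffeomorphisms of surfaces. Mat. Sb. 94, 243--264 (1974).
\bibitem{Shub} Shub, M.: Global Stability of Dynamical Systems. Springer, New York (1987).
\bibitem{Sidorov} Sidorov, N.: Almost every number has a continuum of $\beta$-expansions. Amer. Math. Monthly 110, 838--842 (2003).
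\bibitem{Skiba} Skiba, A.K.: Optimal growth with a convex-concave production function. Econometrica 46, 527--539 (1978).
\bibitem{TY} Tanzi, M., Young, L.-S.: Nonuniformly hyperbolic systems arising from coupling of chaotic and gradient-like systems. arXiv:2005.02199 (2020).
\bibitem{T1} Tauchnitz, N.: Das Pontrjaginsche Maximumprinzip f\"ur nichtlineare Steuerungsprobleme mit unendlichem Zeithorizont unter Zustandsbeschr\"ankungen. arXiv:1508.02340 (2015, revised 2018).
\bibitem{T2} Tauchnitz, N.: Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints. arXiv:2007.09692 (2020).
\bibitem{Wilson} Wilson, F.W.: Smoothing derivatives of functions and applications. Trans. Amer. Math. Soc. 139, 413--428 (1969).
\end{thebibliography}
\end{document}
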